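# Random Regularizers Learn All Learnable Multiclass Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Several forms of regularization, including local regularization, are now known to fail on learnable multiclass problems. We show that classical regularization always succeeds in the realizable case, provided that the regularizer ranges over classifiers outside the class and is drawn at random before any data are seen. For every class of DS dimension $d$, we construct a random regularizer whose least complex interpolant has expected transductive error $O(d\log(n/d)/n)$. On countable domains, its PAC sample complexity is $O\big((d\log(1/\varepsilon)+\log(1/\delta))/\varepsilon\big)$. The regularizer does not depend on unlabeled data, the test point, or the sample size.

Both provisions are necessary. In particular, we exhibit a class of DS dimension 1 on which every deterministic regularizer, over any set of classifiers, has worst-case error at least $1/5$ at every sample size. We also prove that our rate is optimal among random regularizers, and that no random regularizer learns this class agnostically.

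## 1 Introduction

A theory of learning should say how to learn, as well as what can be learned. For binary classification the answer is short. Any hypothesis that fits the data will do, and $O\big((d\log(1/\varepsilon)+\log(1/\delta))/\varepsilon\big)$ examples suffice in VC dimension $d$ (Blumer et al., 1989). When fitting the data is not enough, the usual remedy is *structural risk minimization* (SRM): fix a complexity measure $\psi$, called a regularizer, and prefer the simplest classifier that fits.

No comparable principle has been available for multiclass classification. Learnability is characterized by the DS dimension (Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022), and the optimal sample complexity is known (Pabbaraju, 2026). However, some learnable classes have no proper learner (Daniely and Shalev-Shwartz, 2014), and aggregating boundedly many proper learners does not help (Asilis et al., 2025).

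Asilis et al. (2024a) recovered a form of SRM by letting the regularizer depend on both the test point and the unlabeled sample. They asked whether dependence on the test point alone, called *local regularization*, suffices (Asilis et al., 2024b). Jafar, Asilis and Dughmi (2025), whose paper is our point of departure, showed that it fails in the transductive model. Hou (2026) and Asilis et al. (2026) then showed that it fails in the PAC model. The latter paper also rules out SRM for some properly learnable classes, and constructs a learnable class contained in no properly learnable one. These results suggest that a preference fixed in advance of the data cannot account for multiclass learning.

We show that it can. We minimize $\psi$ over a larger set of classifiers, which need not itself be learnable, and we draw $\psi$ at random. Both features are familiar from overparameterized models trained from a random initialization. Our main result, Theorem 4.2, gives every class of DS dimension $d$ a random regularizer with expected error $O(d\log(n/d)/n)$. The learner is ordinary SRM: it outputs the unique minimizer of one global objective, whose penalty never sees the data. Its sample complexity is that of Blumer et al., with the DS dimension in place of the VC dimension.

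We then determine the limits of this template, using one class of DS dimension 1 and its powers. No deterministic regularizer learns the class, whatever set of classifiers it ranges over (Theorem 5.3). Thus no successful learner for it is explained by a fixed ranking of classifiers. Randomness without enlargement fails as well (Proposition 5.5). The factor $\log(n/d)$ is unavoidable (Theorem 6.1), and so is the assumption of realizability (Theorem 6.2). The earlier multiclass lower bounds for regularization concern regularizers on the class itself. In convex optimization, Dauber et al. (2020) ruled out implicit biases for a particular algorithm, stochastic gradient descent.

Our positive result is a converse to Occam's razor. Earlier converses produce *some* consistent hypothesis with a short description, using exception lists (Board and Pitt, 1992) or boosting (David et al., 2016). We need the *exact minimizer* to generalize, as in the order compression schemes of Darnstädt et al. (2016). The difficulty is that a classifier built from another sample might fit ours and be simpler. We prevent this with a boosting procedure that commits irrevocably to predictions on random parts of the domain, and reads an example only when a commitment is wrong.

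The procedure uses the exponential weights of Freund and Schapire (1997) and the vote counter of Boyer and Moore (1991). Its PAC analysis uses the stable compression argument of Bousquet et al. (2020), which da Cunha et al. (2024) adapted to randomized boosting. Our deterministic lower bound finds a cycle of preferences, as do Jafar et al. (2025), Hou (2026) and Asilis et al. (2026). Since we know nothing about the classifiers being compared, we first make the learner homogeneous by Ramsey theory, in the spirit of Alon et al. (2019).

Two qualifications apply. Our regularizer is defined using an optimal learner as a black box. The theorem therefore settles what SRM can express, but it does not remove one-inclusion graphs from the construction. Also, the transductive guarantee holds on every domain, whereas we state the PAC guarantee for countable domains, where the output is automatically measurable. The label set is arbitrary in both.

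## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, and $[P]$ for the indicator of a statement $P$. The symbol $\log$ denotes the base 2 logarithm. A Poisson variable of mean $\theta$ is written $\mathrm{Poi}(\theta)$. We use the standard bounds
$$\Pr(\mathrm{Poi}(\theta)<\theta/2)\le e^{-\theta/8},\qquad \Pr(\mathrm{Poi}(\theta)\ge k)\le \theta^k/k!\le (e\theta/k)^k .$$

### 2.2 Learning Theory

Let $\mathcal X$ be a domain, $\mathcal Y$ a set of at least two labels, and $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ a class. A **sample** is a finite sequence $S$ of examples $z_i=(x_i,y_i)$. We write $L_S(f)$ for the fraction of $S$ that $f$ misclassifies, and $L_D(f)$ for its error under a distribution $D$. A sample or distribution is **realizable** if some $h\in\mathcal H$ has zero error on it.

A **learner** $\mathcal A$ maps samples to classifiers, and is **proper** if its outputs lie in $\mathcal H$. Its **PAC sample complexity** is the sample size beyond which $L_D(\mathcal A(S))\le\varepsilon$ with probability at least $1-\delta$, for every realizable $D$. Its **transductive error** on a realizable sample $S$ of length $n$ is
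$$\frac1n\sum_{i=1}^n\big[\mathcal A(S_{-i})(x_i)\ne y_i\big],$$
where $S_{-i}$ omits the $i$th entry. By exchangeability, the expected error on $n$ i.i.d. examples equals the expected transductive error on $n+1$ of them. Our realizable lower bounds therefore apply to both models.

**Definition 2.1.** A finite nonempty set $P\subseteq\mathcal Y^k$ is a **pseudo-cube** if for every $p\in P$ and $i\in[k]$, some $p'\in P$ differs from $p$ in coordinate $i$ and nowhere else. The **DS dimension** of $\mathcal H$ is the supremum of those $k$ for which the restriction of $\mathcal H$ to some $k$ points contains a pseudo-cube.

A class is learnable, in the realizable or the agnostic sense, exactly when its DS dimension is finite (Brukhim et al., 2022). We use the following sharp form of the upper bound.

**Theorem 2.2** (Pabbaraju, 2026, using Aden-Ali et al., 2023). *There is an absolute constant $C_0$ such that every class of DS dimension at most $d$ has a deterministic learner $\mathcal A$ with PAC sample complexity at most $C_0(d+\ln(2/\delta))/\varepsilon$.*

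Take $d\ge1$, $\varepsilon=1/64$ and $\delta=e^{-m/K}$, where $K\ge4$ is a sufficiently large absolute integer. Then for every realizable $D$,
$$\Pr_{R\sim D^m}\big(L_D(\mathcal A(R))>1/64\big)\le e^{-m/K}\qquad\text{whenever } m\ge Kd. \tag{1}$$

### 2.3 Random Regularization

**Definition 2.3.** A **regularizer** consists of a set $\mathcal F$ of classifiers, a function $\psi:\mathcal F\to\mathbb R_{\ge0}$, and a well-order $\prec$ of $\mathcal F$ for breaking ties. On a sample $S$, its **induced learner** outputs the $\prec$-first element $f_S$ of
$$\operatorname*{arg\,min}_{f\in\mathcal F}\big(L_S(f)+\psi(f)\big).$$
We require the minimum to be attained on the samples under consideration.

The set $\mathcal F$ is unrestricted, and its members may use labels outside $\mathcal Y$. Earlier work asks that a regularizer succeed under every way of breaking ties. Our lower bounds hold for every choice of $\prec$, and our upper bound involves no ties.

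In the lower bounds, the regularizer may be chosen for the sample size $n$. They therefore also cover the **interpolating** form of SRM, which minimizes $\psi(f)$ subject to $L_S(f)=0$. Indeed, that form is Definition 2.3 with the penalty $\psi/(n(1+\psi))$.

**Definition 2.4.** A **random regularizer** is a random choice of $(\mathcal F,\psi,\prec)$, made independently of the data. We assume that the events $\{f_S(x)=y\}$ and the values $\psi(f_S)$ are measurable.

As with any randomized learner, the distribution or transductive instance is fixed before the random choice is made.

### 2.4 Structural Ramsey Theory

This subsection is needed only for the lower bounds. In a **marked tournament**, any two distinct vertices are joined by exactly one arc $x\to x'$, and that arc carries a mark $\mu(x,x')\in\{0,1\}$. An **ordered** marked tournament also has a linear order on its vertices, unrelated to the arcs. A *copy* is an isomorphic induced substructure.

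Two symmetric relations describe an ordered marked tournament. One records whether an arc goes forward in the order, and the other records its mark. The Ramsey theorem for ordered set systems thus gives the following.

**Theorem 2.5** (Nešetřil and Rödl, 1977, 1983; Abramson and Harrington, 1978). *For all finite ordered marked tournaments $P,Q$ and every $r$, there is a finite ordered marked tournament $Q'$ with the following property. Whenever the copies of $P$ in $Q'$ are colored with $r$ colors, some copy of $Q$ has all its copies of $P$ in one color.*

Fix a countable marked tournament $\mathbb T$ containing a copy of every finite one. For example, take their disjoint union and add the missing arcs arbitrarily.

We consider tuples of vertices, possibly repeated, in which each entry carries a *tag* from a finite set, such as a label. Two tuples in an ordered marked tournament have the same **type** if their tags agree and matching their entries defines an isomorphism of the induced ordered marked tournaments.

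**Lemma 2.6.** *Let $k,N\in\mathbb N$, and let $\chi$ color the tagged tuples of length at most $k$ from $\mathbb T$ with finitely many colors. There are a finite $Q\subseteq\mathbb T$ and a linear order on $Q$ such that:*

1. *Tuples from $Q$ of the same type have the same color.*
2. *Every ordered marked tournament $W$ with at most $N$ vertices has a copy in $Q$ that is **rich**: every extension of $W$ by at most $N$ vertices is realized in $Q$ over that copy.*

*Proof.* For each $W$, add separate new vertices for each of its finitely many extensions, and complete the order and the arcs arbitrarily. Placing the results side by side gives a structure $Q_0$ with property 2.

List the isomorphism classes $P_1,\dots,P_m$ of ordered marked tournaments with at most $k$ vertices. Color a copy of $P_i$ by the table of values of $\chi$ on its tagged tuples, indexed through its order. The number of possible tables is bounded by some $r$. Obtain $Q_i$ by applying Theorem 2.5 to $(P_i,Q_{i-1},r)$. Embed $Q_m$ in $\mathbb T$, carrying its order along, and pass successively to monochromatic copies of $Q_{m-1},\dots,Q_0$. The last copy is $Q$. $\square$

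To **homogenize** a bounded real function $p$ to within $\eta$ means to apply the lemma to $\chi=\lfloor p/\eta\rfloor$. Finitely many functions can be homogenized at once. If $p$ takes values in $[0,1]$, and $Z,Z'$ are random tuples from $Q$ whose types have laws within total variation distance $\gamma$, then
$$|\mathbb E\,p(Z)-\mathbb E\,p(Z')|\le\eta+\gamma. \tag{2}$$

## 3 Cascades with Exceptions

In this section we define a randomized learner and show that, for each fixed value of its random seed, it is induced by a regularizer. Fix a class $\mathcal H$ of DS dimension at most $d$, where $d\ge1$, and the learner $\mathcal A$ of (1). Fix also a linear order on $\mathcal X$ and two distinct labels $a,b\in\mathcal Y$.

The learner works in rounds $t=\dots,-2,-1,0$. Having no first round makes it independent of the sample size. Its **seed** consists of the following independent variables:

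- for each round $t$ and each $x\in\mathcal X$, three numbers $u_t(x),v_t(x),r_t(x)$ uniform in $(0,1]$, and a label $\beta_t(x)$ uniform in $\{a,b\}$;
- for each round $t$ and each $m$, a uniform permutation $\sigma_{t,m}$ of $[m]$.

For each $x$, the Borel–Cantelli lemma shows that almost surely $u_t(x)\le2^t$ for only finitely many $t$. We delete the exceptional null set from the probability space of each $x$ before forming the product, so that this always holds.

**Definition 3.1.** The **cascade** on a realizable sample $S$ is the following procedure. Each $x\in\mathcal X$ has a *candidate* label, initially $a$, and a *count* $c(x)$, initially $0$. A point is *alive* until it retires. Round $t$ has four steps.

1. **Retire.** Each living $x$ with $u_t(x)\le\min\{1,2^t4^{c(x)}\}$ retires and receives a *default* label. The default is $\beta_t(x)$ if $v_t(x)\le16^{-c(x)}$, and is the candidate of $x$ otherwise.

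2. **Record.** Let $T_t$ be the set of examples $(x,y)$ of $S$ such that $x$ has just retired with a default other than $y$. These are the **exceptions** of round $t$.

3. **Resample.** Suppose $z=(x,y)$ and $x$ was alive at the start of the round. Let $\pi_t(z)>0$ be the probability, given the candidate and count of $x$, that Step 1 retires $x$ with a default other than $y$. For $z\in T_t$, put
$$N_t(z)=\#\big\{k\ge1:\ \pi_t(z)\,r_t(x)\le\Pr(\mathrm{Poi}(\pi_t(z))\ge k)\big\}.$$
List $N_t(z)$ copies of each $z\in T_t$ in the order of $\mathcal X$. Permute the list by $\sigma_{t,m}$, where $m$ is its length, and call the result $R_t$.

4. **Vote.** If $|R_t|\ge Kd$, let $g_t=\mathcal A(R_t)$ and update each living $x$ as follows. If $c(x)=0$, its candidate becomes $g_t(x)$ and its count becomes $1$. Otherwise its count rises by $1$ if $g_t(x)$ equals its candidate, and falls by $1$ if not.

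Every point has retired by the end of round $0$. Let $E(S)=\bigcup_tT_t$. The output $f_S$ maps $x$ to $y$ if $(x,y)\in E(S)$, and maps every other point to its default.

The recursion starts at the first round in which $u_t(x)\le2^t$ for some point $x$ of $S$. In earlier rounds there are no exceptions and no votes, and a point retires the first time that $u_t(x)\le 2^t$. By construction, $L_S(f_S)=0$.

Call $(T_t)_{t\le0}$ the **trace** of $S$, and write $T_t(S)$ when needed. Only finitely many of its terms are nonempty. The cascade consults $S$ only in Step 2. Hence, for a fixed seed, *the points retiring in round $t$ and their defaults are determined by $(T_s)_{s<t}$, and $f_S$ is determined by the trace.*

**Lemma 3.2.** *Fix the seed, and let $S,S'$ be realizable samples.*

1. *If $L_S(f_{S'})=0$, then either the two traces are equal, or $T_t(S)\subsetneq T_t(S')$ in the first round $t$ in which they differ.*
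2. *If $S'$ is a subsequence of $S$ containing every example in $E(S)$, then $f_{S'}=f_S$.*

*Proof.* Suppose the traces first differ in round $t$. In that round, both runs retire the same points with the same defaults.

For the first claim, let $(x,y)\in T_t(S)$. The default of $x$ is not $y$, yet $f_{S'}(x)=y$. So $(x,y)\in T_t(S')$.

For the second, $T_t(S')$ consists of the members of $T_t(S)$ that occur in $S'$, which is all of them. So there is no such round $t$. $\square$

We now measure complexity by the number of exceptions, with earlier rounds taking priority.

**Definition 3.3.** The **rank** of $S$ is the sequence $(|T_t(S)|)_{t\le0}$. Compare two ranks at the first round in which they differ. The finitely supported sequences of nonnegative integers form a countable linear order in this way, so they admit a strictly increasing map $\varphi$ into $(0,1/2)$. The **cascade regularizer** on $\mathcal F=\mathcal Y^{\mathcal X}$ is
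$$\psi(f)=\begin{cases}\varphi(\operatorname{rank}S)&\text{if } f=f_S\text{ for some realizable }S,\\ 1/2&\text{otherwise.}\end{cases}$$

This is well defined. If $f_S=f_{S'}$, then Lemma 3.2(1), applied in both directions, shows that the traces are equal.

**Proposition 3.4.** *For every seed and every realizable sample $S$ of length $n\ge1$, the classifier $f_S$ is the unique minimizer of $\psi$ subject to $L_S(f)=0$. It is also the unique minimizer of $L_S(f)+\psi(f)/n$.*

*Proof.* Let $f\neq f_S$ satisfy $L_S(f)=0$. If $f=f_{S'}$ for some realizable $S'$, then $\operatorname{rank}S<\operatorname{rank}S'$ by Lemma 3.2(1). Otherwise $\psi(f)=1/2$. In both cases $\psi(f_S)<\psi(f)$. Finally, any $f$ with $L_S(f)>0$ has $L_S(f)\ge1/n>\psi(f_S)/n$. $\square$

## 4 Sufficiency of Random Regularization in the Transductive and PAC Models

It remains to show that the cascade generalizes. This will follow from a bound on the number of exceptions. The base rate of retirement doubles in each round, while a correct vote makes an example four times less likely to become an exception. Most votes are correct, so the number of exceptions per round stays near $d$. Only the last $\log(n/d)$ or so rounds contribute.

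**Lemma 4.1.** *There is an absolute constant $C_1$ such that for every realizable sample $S$ of length $n\ge2d$ and every $s>0$,*
$$\Pr\Big(|E(S)|>C_1\big(d\log(n/d)+s\big)\Big)\le3e^{-s}.$$

*Proof.* Let $\mathbb E_t$ denote expectation given the seed of the rounds before $t$. Let $Z_t$ be the set of examples of $S$ whose points are alive at the start of round $t$. Distinct members of $Z_t$ have distinct points, because $S$ is realizable.

The *margin* $m_t(z)$ of $z=(x,y)\in Z_t$ is $c(x)$ if the candidate of $x$ is $y$, and $-c(x)$ otherwise, evaluated at the start of the round. Define
$$w_t(z)=2^t4^{-m_t(z)},\qquad \Phi_t=\sum_{z\in Z_t}w_t(z),\qquad P_t=\sum_{z\in Z_t}\pi_t(z).$$

*Step 1: weights are comparable to probabilities.* We claim that
$$\pi_t(z)\le w_t(z)\ \text{ for } z\in Z_t,\qquad w_t(z)\le2\pi_t(z)\ \text{ for } z\in Z_{t+1}. \tag{3}$$
Write $c=c(x)$, $q=\min\{1,2^t4^c\}$ and $\rho=\Pr(\beta_t(x)\ne y)\in\{1/2,1\}$.

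- If the candidate is $y$, then $\pi_t(z)=q\,16^{-c}\rho$ and $w_t(z)=2^t4^c\,16^{-c}$.
- Otherwise $\pi_t(z)=q(1-16^{-c}+16^{-c}\rho)\in[q/2,q]$ and $w_t(z)=2^t4^c$.

The first inequality follows from $q\le2^t4^c$. If $z$ survives the round, then $q<1$, so $q=2^t4^c$ and the second follows.

*Step 2: the resample is i.i.d.* Set $N_t(z)=0$ for $z\in Z_t\setminus T_t$. Given the earlier rounds, the variables $N_t(z)$ are independent. Write $\pi=\pi_t(z)$. Since $\Pr(\mathrm{Poi}(\pi)\ge k)\le\pi$ for $k\ge1$,
$$\Pr(N_t(z)\ge k)=\pi\cdot\frac{\Pr(\mathrm{Poi}(\pi)\ge k)}{\pi}.$$
So $N_t(z)$ is Poisson with mean $\pi_t(z)$, and $|R_t|$ is Poisson with mean $P_t$. When $P_t>0$, it follows that given its length, $R_t$ is an i.i.d. sample from the realizable distribution $D_t=\pi_t/P_t$ on $Z_t$.

*Step 3: the total weight contracts.* Call round $t<0$ *good* if a vote occurs and $L_{D_t}(g_t)\le1/64$. Put $\xi_t=P_t\cdot[\text{round }t\text{ is not good}]$.

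A correct vote raises the margin by one, and so halves the weight. No margin falls by more than one in a round. By (3), every survivor therefore satisfies
$$w_{t+1}(z)\le8w_t(z)\le16\pi_t(z).$$
In a good round, this gives $\Phi_{t+1}\le\Phi_t/2+16P_t/64\le3\Phi_t/4$. In any round, it gives $\Phi_{t+1}\le16P_t$. Hence
$$\Phi_{t+1}\le\tfrac34\Phi_t+16\,\xi_t. \tag{4}$$

Moreover,
$$\mathbb E_t\,e^{\xi_t/(2K)}\le e^{2d}. \tag{5}$$
This is immediate if $P_t<2Kd$. Otherwise, by Step 2 and (1), the round fails to be good with probability at most $e^{-P_t/8}+e^{-P_t/(2K)}\le2e^{-P_t/(2K)}$. The expectation in (5) is then at most $3$.

*Step 4: early rounds are quiet.* Let $\ell=\lceil\log(n/d)\rceil$, $j=\lceil s/d\rceil$ and $\tau=-\ell-j$. If no vote has occurred before round $t$, then
$$P_t\le\Phi_t\le n2^t\le d\,2^{t+\ell}.$$
For $i\ge1$, the first vote therefore occurs in round $\tau-i$ with probability at most $(e2^{-j-i}/K)^{Kd}\le2^{-(j+i)Kd}$. Summing over $i$, a vote occurs before round $\tau$ with probability at most $2^{-jKd}\le e^{-s}$. If none occurs, then $\sum_{t\le\tau}\Phi_t\le d$.

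*Step 5: summation.* By (5) and Markov's inequality, with probability at least $1-e^{-s}$,
$$\sum_{t=\tau}^{-1}\xi_t\le2K\big(2d(\ell+j)+s\big).$$
Summing (4) gives $\sum_{t=\tau}^0\Phi_t\le4\Phi_\tau+64\sum_{t=\tau}^{-1}\xi_t$. Together with Step 4, this shows that with probability at least $1-2e^{-s}$,
$$\sum_{t\le0}\Phi_t\le4d+128K\big(2d(\ell+j)+s\big). \tag{6}$$

Given the earlier rounds, $|T_t|$ is a sum of independent indicators with total mean $P_t\le\Phi_t$. Thus $\mathbb E_t\,e^{|T_t|}\le e^{2\Phi_t}$, and for every $k$,
$$\mathbb E\exp\sum_{t=-k}^0\big(|T_t|-2\Phi_t\big)\le1 .$$
The sum converges as $k\to\infty$, because $T_t=\emptyset$ and $\Phi_t\le n2^t$ in all sufficiently early rounds. By Fatou's lemma and Markov's inequality, $|E(S)|\le2\sum_{t\le0}\Phi_t+s$ with probability at least $1-e^{-s}$. Combine this with (6), using $dj\le s+d$ and $1\le\ell\le2\log(n/d)$. $\square$

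We can now prove the main result.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ have DS dimension at most $d$, where $d\ge1$. Then there is a random function $\psi:\mathcal Y^{\mathcal X}\to(0,1/2]$, independent of the data and of the sample size, such that:*

1. *For every realizable sample $S$ of length $n$, a unique classifier $f_S$ minimizes $\psi$ subject to $L_S(f)=0$. It is also the unique minimizer of $L_S+\psi/n$.*
2. *On every realizable sample of length $n\ge2d$, the learner $S\mapsto f_S$ has expected transductive error at most $C\,d\log(n/d)/n$.*
3. *Suppose $\mathcal X$ is countable, $D$ is realizable, $n\ge2d$ and $\delta\in(0,1)$. Then with probability at least $1-\delta$ over $\psi$ and $S\sim D^n$,*
$$L_D(f_S)\le C\,\frac{d\log(n/d)+\log(1/\delta)}{n}.$$
*In particular, for $\varepsilon\le1/2$ the PAC sample complexity is $O\big((d\log(1/\varepsilon)+\log(1/\delta))/\varepsilon\big)$.*

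*Proof.* Let $\psi$ be the cascade regularizer. The first claim is Proposition 3.4.

For the second, suppose that $z_i\notin E(S)$ or that $z_i$ occurs more than once in $S$. Then $f_{S_{-i}}=f_S$ by Lemma 3.2(2), and this classifier is correct on $z_i$. So the transductive error is at most $|E(S)|/n$. Integrating the tail bound of Lemma 4.1 gives $\mathbb E|E(S)|\le C_1(d\log(n/d)+3)$.

For the third we use the block argument of Bousquet et al. (2020). Put
$$s=\ln(4/\delta),\qquad k=\big\lceil C_1(d\log(n/d)+s)\big\rceil,\qquad \varepsilon=4(k\ln4+s)/n .$$
We show that $\Pr(L_D(f_S)>\varepsilon)\le\delta$. If $2k>n$, then $\varepsilon>1$ and there is nothing to prove. Otherwise fix $2k$ disjoint blocks of indices, each of size $\lfloor n/(2k)\rfloor\ge n/(4k)$.

Suppose $|E(S)|\le k$, and select one occurrence of each exception. Some $k$ blocks contain no selected index. By Lemma 3.2(2), deleting them leaves the output unchanged. The classifier trained without those blocks is therefore $f_S$, and it is correct on all of them.

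Now fix the seed and a choice of $k$ blocks. The classifier trained without these blocks is independent of them. The probability that it has error above $\varepsilon$ and is correct on all of them is at most $e^{-\varepsilon n/4}$. A union bound and Lemma 4.1 give
$$\Pr(L_D(f_S)>\varepsilon)\le3e^{-s}+4^ke^{-\varepsilon n/4}=\delta. \qquad\square$$

## 5 Insufficiency of Deterministic Regularization

We next show that Theorem 4.2 needs both randomness and an enlarged set of classifiers. The domain of our counterexample is the marked tournament $\mathbb T$ of Section 2.4. Each mark should be read as a statement about the label of the vertex its arc points to.

**Definition 5.1.** A labeling $\lambda:W\to\{0,1\}$ of a finite set $W\subseteq\mathbb T$ is **truthful** if $\mu(x,x')=\lambda(x')$ for every arc $x\to x'$ within $W$. For each such pair, introduce a private label $*_{W,\lambda}$ and define
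$$h_{W,\lambda}(x)=\begin{cases}\lambda(x)&x\in W,\\ *_{W,\lambda}&x\notin W.\end{cases}$$
The class $\mathcal H_{\mathrm{tour}}$ consists of all these hypotheses.

Private labels are a standard device (Daniely and Shalev-Shwartz, 2014; Pabbaraju, 2024). The class is easy to learn. A private label reveals the target, and within $W$, any arc from a training point to the test point reveals the test label.

**Lemma 5.2.** *$\mathcal H_{\mathrm{tour}}$ has DS dimension 1.*

*Proof.* A single point receives both labels $0$ and $1$, so the dimension is at least 1. Suppose $P$ is a pseudo-cube on two points $x\to x'$. A pattern with a private label in one coordinate has no neighbor in the other, because that label determines the hypothesis. So all patterns in $P$ are binary. By truthfulness they all equal $\mu(x,x')$ at $x'$, a contradiction. Projections of pseudo-cubes are pseudo-cubes, so there is none on more points either. $\square$

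**Theorem 5.3.** *For every $n\ge1$ and every deterministic regularizer, there is an $\mathcal H_{\mathrm{tour}}$-realizable distribution $D$ such that $L_D(f_S)\ge1/5$ with probability one over $S\sim D^n$. The same holds for the objective $L_S(f)+\kappa(S)\psi(f)$, where $\kappa(S)\ge0$ is an arbitrary function of the sample.*

*Proof.* Apply Lemma 2.6 with $N=20n$, taking binary labels as tags. For realizable $S$ of length $n$, color $S$ by whether $\kappa(S)=0$, and color $(S,z)$ by whether $f_S$ errs on $z$. Color other tuples arbitrarily. Within $Q$, both properties now depend only on types.

*The distribution.* Let $V=[5n]\times\{\text{left},\text{right}\}\times\{0,1\}$. Call the three coordinates *height*, *side* and *label*. Direct arcs from greater height to smaller height, and arbitrarily within a height. Mark each arc with the label of its head. Order $V$ by listing the left vertices by increasing height and then the right vertices by decreasing height, breaking ties arbitrarily.

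Identify $V$ with a copy in $Q$, and let $D$ be uniform on its $20n$ labeled vertices. The labeling is truthful, so $D$ is realizable.

Fix any sample $S$ of length $n$ from $V$. At least $4n$ heights do not occur in $S$. It suffices to show that $f_S$ errs on one of the four vertices at each such height. Suppose instead that it is correct on all four vertices at an unused height $\alpha$.

Let $U$ be the set of sample points above height $\alpha$, and let $B=B_{\rm left}\cup B_{\rm right}$ be the set of those below it. Then $B_{\rm left}<U<B_{\rm right}$. The four vertices at height $\alpha$ realize exactly the following types of example $(x,y)$ over $S$:

> $(\ast)$ Every point of $U$ has an arc to $x$ marked $y$. The point $x$ has an arc to every point of $B$, marked with that point's label. In the order, $x$ lies either between $B_{\rm left}$ and $U\cup B_{\rm right}$, or between $B_{\rm left}\cup U$ and $B_{\rm right}$.

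By homogeneity, the learner trained on any copy of $S$ in $Q$ is correct on every example in $Q$ that satisfies $(\ast)$ relative to that copy.

*The cycle.* Build an ordered marked tournament from $B$, three disjoint copies $U_1,U_2,U_3$ of $U$, and one further vertex $x^*$. Indices are taken modulo 3.

- Each $B\cup U_i$ is a copy of $B\cup U$, with the same labels.
- The order is $B_{\rm left}<x^*<U_1<U_2<U_3<B_{\rm right}$.
- Every point of $U_{i+1}$ has an arc to every point of $U_i$, marked with the label of its head.
- The vertex $x^*$ has an arc to every point of $B$, marked with the label of its head.
- The vertex $x^*$ receives arcs marked $0$ from $U_1$, and arcs marked $1$ from $U_2\cup U_3$.

This structure has at most $3n+1$ vertices, so it has a copy in $Q$. In that copy, let $S_i$ be the sample on $B\cup U_i$ corresponding to $S$, and write $f_i=f_{S_i}$.

Every labeled point of $U_i$ satisfies $(\ast)$ relative to $S_{i+1}$, so $f_{i+1}$ is correct on $U_i$. By homogeneity, $f_1,f_2,f_3$ err on the same points of $B$. Hence
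$$L_{S_i}(f_{i+1})\le L_{S_i}(f_i)\qquad\text{for } i=1,2,3.$$

The weights $\kappa(S_i)$ are all zero or all positive. If they are positive, optimality of $f_i$ gives
$$\psi(f_1)\le\psi(f_2)\le\psi(f_3)\le\psi(f_1),$$
so the three values are equal. In either case, $f_{i+1}$ also minimizes the objective for $S_i$. Therefore $f_1\preceq f_2\preceq f_3\preceq f_1$, and so $f_1=f_2$.

However, $(x^*,0)$ satisfies $(\ast)$ relative to $S_1$, and $(x^*,1)$ satisfies $(\ast)$ relative to $S_2$. Thus $f_1(x^*)=0$ and $f_2(x^*)=1$, a contradiction. $\square$

**Remark 5.4.** Finitely many regularizers can be homogenized together, and one distribution $D$ then defeats all of them. So no finite number of random bits suffices in Theorem 4.2, even if that number may depend on $n$.

Daniely and Shalev-Shwartz (2014) showed that a learner may have to leave the class. The same is true of $\mathcal H_{\mathrm{tour}}$, so this one class requires both of our provisions.

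**Proposition 5.5.** *For every $n$ and every randomized proper learner for $\mathcal H_{\mathrm{tour}}$, some realizable distribution gives expected error at least $1/2$ on samples of size $n$.*

*Proof.* Homogenize to within $1/8$ the probability that the learner, trained on $S$, is correct on $z$. Take $N=4n+8$. Let $D$ be uniform on a truthfully labeled set of $4n$ vertices in $Q$.

Fix a sample $S$ and an unseen example $(x,y)$ in the support. Replace $x$ by eight consecutive vertices, each related to $S$ as $x$ is, and mark all arcs among them with $1-y$. Find a copy of this structure in $Q$. A hypothesis of $\mathcal H_{\mathrm{tour}}$ gives the label $y$ to at most one of the eight. So one of them receives $y$ with probability at most $1/8$, and by homogeneity $x$ receives $y$ with probability at most $1/4$. The expected error is at least $(3/4)^2>1/2$. $\square$

## 6 Obstacles to Faster Rates and to Agnostic Learning

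Unrestricted learners attain error $O(d/n)$, and they can tolerate noise. We show that random regularizers can do neither in general.

Both proofs use the following model. A **random instance** on a finite vertex set has a uniformly random order, uniform binary labels, and uniform arc directions, all independent. Each arc is marked with the label of its head. The restriction of a random instance to a fixed subset is again a random instance.

Throughout, $p(S,z)$ denotes the probability over the regularizer that $f_S$ errs on $z$. We set it to $0$ where $f_S$ is undefined.

### 6.1 The Logarithm Is Necessary

Let $\mathcal H_{\mathrm{tour}}^d$ be the class on $\mathbb T\times[d]$ consisting of all maps $(x,j)\mapsto h_j(x)$, where $h_1,\dots,h_d\in\mathcal H_{\mathrm{tour}}$. Call $j$ the *block* of the point $(x,j)$. This class has DS dimension $d$. Indeed, one point from each block supports a binary cube, while any $d+1$ points include two from one block, where Lemma 5.2 applies.

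The idea of the proof is that an accurate regularized learner rarely changes its output when one example is replaced. It therefore sometimes keeps its output when half of a block is replaced. Such a replacement can reverse the correct label of a test point.

**Theorem 6.1.** *Suppose a random regularizer has expected error at most $\varepsilon$ on samples of size $n$, for every $\mathcal H^d_{\mathrm{tour}}$-realizable distribution. Then*
$$2\varepsilon\ge2^{-2\varepsilon n/d},\qquad\text{and consequently}\qquad\varepsilon\ge\frac{d\log(n/d)}{4n}.$$

*Proof.* Fix $\eta>0$ and an integer $M\ge(2n+1)^2/\eta$. Homogenize $p$ to within $\eta$, with $N=dM$ and with tags recording block and label.

Given an assignment of vertices to blocks, a *blocked instance* is an independent random instance on each block. The blocks are ordered by index, and arcs between blocks go from lower index to higher index with mark $0$. Let $\nu$ be the law of the type of $n+1$ distinct vertices that receive independent uniform blocks and then form a blocked instance.

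Draw a blocked instance $W$ with $M$ vertices per block. Identify it with a rich copy in $Q$, chosen as a function of $W$ alone. Let $D_W$ be uniform on its examples; this distribution is realizable. Draw $S=(z_1,\dots,z_n)$ and $z$ independently from $D_W$. Given their blocks, the probability of a repeated vertex is at most $\eta$. So the law of the type of $(S,z)$ is within $\eta$ of $\nu$. Also $\mathbb E\,p(S,z)\le\varepsilon$.

Next choose a uniform block $J$. Let $I$ contain each index $i$ with $z_i$ in block $J$ independently with probability $1/2$. For each $i$, draw $z_i'$ uniformly from the block of $z_i$. Let $S'$ be $S$ with $z_i$ replaced by $z_i'$ for all $i\in I$.

Write $F(S)$ for the restriction of $f_S$ to $Q\times[d]$, with all nonbinary labels merged into one. We bound $\Pr(F(S)=F(S'))$ from both sides.

*Upper bound.* Let $y^*$ be a uniform bit. Suppose the $2n$ vertices of the $z_i$ and $z_i'$ are distinct. Using richness, choose a vertex $x^*$ that extends $W$ as follows.

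- It occupies a uniformly random position in block $J$, and is related to the other blocks as members of block $J$ are.
- For each $i\in I$, it receives an arc marked $y^*$ from the vertex of $z_i$, and an arc marked $1-y^*$ from the vertex of $z_i'$.
- It has an arc to every other vertex of block $J$, marked with that vertex's label.

If the vertices are not distinct, choose $x^*\in Q$ arbitrarily. Put $z^*=((x^*,J),y^*)$ and $z^{**}=((x^*,J),1-y^*)$.

The coins defining $I$ give the arcs between $x^*$ and the sample points of block $J$ independent uniform directions. So each of $(S,z^*)$ and $(S',z^{**})$ has a type whose law is within $\eta$ of $\nu$. By (2), each has expected $p$-value at most $\varepsilon+3\eta$. If $F(S)=F(S')$, then $f_S$ errs on $z^*$ or $f_{S'}$ errs on $z^{**}$. Hence
$$\Pr\big(F(S)=F(S')\big)\le2\varepsilon+6\eta. \tag{7}$$

*Lower bound.* Let $\tilde S$ be $S$ with one entry $z_i$ replaced by a fresh draw $\tilde z\sim D_W$. Write $f=f_S$, $\tilde f=f_{\tilde S}$ and $O_S=L_S+\psi$. If $f$ is correct on $\tilde z$ and $\tilde f$ is correct on $z_i$, then
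$$O_S(\tilde f)\le O_{\tilde S}(\tilde f)\le O_{\tilde S}(f)\le O_S(f)\le O_S(\tilde f).$$
Both classifiers then minimize both objectives, so they are equal. Thus $\Pr(F(S)\ne F(\tilde S))\le2\varepsilon$.

Regard the finitely many values of $F$ as orthonormal vectors. The last probability is then the expected variance of $F$ given the regularizer, $W$ and $S_{-i}$. Conditioning also on the block of $z_i$ can only decrease this expected variance.

Now condition on the regularizer, on $W$, and on the blocks of all the $z_i$. The $z_i$ remain independent. Let $F=\sum_{G\subseteq[n]}F_G$ be the orthogonal Efron–Stein decomposition (O'Donnell, 2014, Chapter 8), and put $\omega_G=\mathbb E\|F_G\|^2$. We use three standard identities:

- $\sum_G\omega_G=\mathbb E\|F\|^2=1$;
- $\sum_{G\ni i}\omega_G$ is the expected variance of $F$ in coordinate $i$;
- for fixed $I$, $\ \mathbb E\langle F(S),F(S')\rangle=\sum_{G\cap I=\emptyset}\omega_G$.

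By the second identity and the preceding paragraph, $\sum_G\omega_G|G|$ has expectation at most $2\varepsilon n$ once the conditioning is removed.

Let $G_J$ be the set of $i\in G$ with $z_i$ in block $J$. Given $J$, the set $I$ misses $G$ with probability $2^{-|G_J|}$. The average of $|G_J|$ over $J$ is $|G|/d$. By Jensen's inequality,
$$\Pr\big(F(S)=F(S')\big)=\mathbb E\sum_G\omega_G\,2^{-|G_J|}\ge2^{-2\varepsilon n/d}.$$

Combining this with (7) and letting $\eta\to0$ proves the first inequality. With $u=2\varepsilon n/d$, it reads $u2^u\ge n/d$. Hence $4^u\ge n/d$, which is the second. $\square$

An $(\varepsilon,\delta)$ guarantee with $\delta\le\varepsilon$ implies expected error at most $2\varepsilon$. It therefore requires $n\ge\frac d{4\varepsilon}\log\frac1{4\varepsilon}$. Together with the standard $\Omega(\log(1/\delta)/\varepsilon)$ lower bound, this shows that for $\delta\le\varepsilon\le1/8$, the worst-case sample complexity of random regularization in DS dimension $d$ is
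$$\Theta\!\left(\frac{d\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon}\right).$$

### 6.2 Realizability Is Necessary

A noisy sample can be nearly fit by the classifier learned from some other, clean sample. We show that this classifier carries almost no extra penalty, which forces the learner to fit the noise.

**Theorem 6.2.** *Let $n\ge1$, and consider any random regularizer whose learner is defined on all samples of length $n$ from $\mathbb T\times\{0,1\}$. There is a finitely supported distribution $D$ on $\mathbb T\times\{0,1\}$ such that, for $S\sim D^n$,*
$$\mathbb E\,L_D(f_S)\ge\inf_{h\in\mathcal H_{\mathrm{tour}}}L_D(h)+\frac1{160}.$$

*Proof.* Let $\varepsilon$ be the supremum of the expected excess error over such distributions. Subtract from $\psi$ its value at the output for one fixed sample. This changes no minimizer, and by optimality it ensures that $|\psi(f_S)|\le1$ for every $S$.

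Define $O(S)=\mathbb E[L_S(f_S)+\psi(f_S)]$, with the expectation over the regularizer. Fix $\eta>0$, and homogenize $p$ and $O$ to within $\eta$, with $N\ge\max\{10n,(n+1)^2/\eta\}$.

Let $\nu$ be the law of the type of a random instance on $n+1$ vertices. Apply the learner's guarantee to the uniform distribution on a random instance with $N$ vertices. By (2), every random tuple from $Q$ whose type has law $\nu$ has expected $p$-value at most $\varepsilon+2\eta$.

*The noisy distribution.* Draw a random instance $W$ on $10n$ vertices, with labeling $\lambda$, and identify it with a rich copy in $Q$. Let $D_W$ choose $x\in W$ uniformly and flip the label $\lambda(x)$ with probability $1/4$. Draw $S\sim D_W^n$.

Write $\Delta(f)$ for the fraction of $W$ on which $f$ differs from $\lambda$. The hypothesis $h_{W,\lambda}$ has error $1/4$, and $L_{D_W}(f)\ge1/4+\Delta(f)/2$. Hence
$$\mathbb E\,\Delta(f_S)\le2\varepsilon. \tag{8}$$
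Call an index $i$ a *repeat* if $x_i$ occurs earlier in $S$. The expected fraction of repeats is at most $1/20$.

*A competitor that fits the noise.* Let $\tilde\lambda$ give each point of $S$ the label of its first occurrence, and agree with $\lambda$ on the rest of $W$. Using richness, extend $W$ by $n$ new vertices that form an independent random instance, and let $S'$ be their labeled sample. Place all of $W$ in a uniformly random one of the $n+1$ gaps in the order of $S'$. Direct the arcs between $W$ and $S'$ independently and uniformly. Mark each with the label of its head, using $\tilde\lambda$ on $W$.

Each $\tilde\lambda(x_i)$ is a uniform bit, so the type of $(S',(x_i,\tilde\lambda(x_i)))$ has law $\nu$. Therefore
$$\mathbb E\,L_S(f_{S'})\le\varepsilon+2\eta+\tfrac1{20}. \tag{9}$$

*The competitor's penalty.* Let $S''$ consist of $n$ distinct uniformly random vertices of $W$, labeled by $\lambda$ and chosen independently of $S$. The types of $S'$ and $S''$ have the same law. By homogeneity, optimality of $f_{S''}$, and (8),
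$$\begin{aligned}\mathbb E\,\psi(f_{S'})&\le\mathbb E\,O(S')\le\mathbb E\,O(S'')+\eta\\&\le\mathbb E\big[L_{S''}(f_S)+\psi(f_S)\big]+\eta\le\mathbb E\,\psi(f_S)+2\varepsilon+\eta.\end{aligned} \tag{10}$$

Since $f_S$ is optimal for $S$, inequalities (9) and (10) give $\mathbb E\,L_S(f_S)\le3\varepsilon+3\eta+\frac1{20}$.

Each index that is flipped, is not a repeat, and is fit by $f_S$ gives a distinct point of $W$ at which $f_S$ differs from $\lambda$. As $|W|=10n$,
$$20\varepsilon\ge10\,\mathbb E\,\Delta(f_S)\ge\tfrac14-\tfrac1{20}-\big(3\varepsilon+3\eta+\tfrac1{20}\big).$$
Letting $\eta\to0$ gives $\varepsilon\ge3/460>1/160$. $\square$

## 7 Conclusion

Realizable multiclass learning can always be carried out by ranking classifiers before seeing the data and returning the first one that fits. In general, the ranking must be random and must include classifiers outside the class. Its optimal worst-case expected error in DS dimension $d$ is $\Theta(d\log(n/d)/n)$, and the principle does not extend to agnostic learning.

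Two questions remain. The first is whether a successful random regularizer can be defined directly from the class, without calling another learner. The second is whether, on uncountable Borel domains, it can be chosen so that its predictions are jointly measurable in the seed and the test point.
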